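\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\cmn}{c_{\min}}
\newcommand{\cmx}{c_{\max}}
\newcommand{\Dmn}{\Delta_{\min}}
\newcommand{\Dmx}{\Delta_{\max}}
\newcommand{\free}{\textnormal{free}}

\begin{document}

\title{A Short Proof that Generic Spike Sequences of\\
Strongly Connected Inhibitory Networks Are Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks of spiking neurons can fire irregularly without being chaotic.
Jahnke, Memmesheimer and Timme analyzed this for finite, strongly connected
networks of neurons with concave rise functions and delayed, purely
inhibitory $\delta$-pulses. If all neurons keep firing and no two events
coincide, perturbations that preserve the order of events decay
exponentially, up to a time shift. Under a Poisson model for the margins
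between competing events, trajectories are moreover stable and approach
stable periodic orbits. Here we give a short, self-contained proof of this
theorem. After one rescaling, no component of a perturbation ever decreases,
and the decay follows in a paragraph, with constants at least as good as the
original ones. Stability and convergence then follow from a single
deterministic condition on the margins, which the Poisson model implies
almost surely. A supplement verifies this condition for leaky
integrate-and-fire neurons with almost any coupling strengths and delays.

\medskip\noindent
\textbf{Keywords:} balanced state, inhibition, delay, stability, periodic
orbits
\end{abstract}

\section{Introduction}

Cortical neurons fire at times that look random. A standard explanation is
that their excitatory and inhibitory inputs nearly cancel, so that spikes are
triggered by fluctuations \citep{VS96,Bru00}. In the binary networks for
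which this balanced state was first described, it is also chaotic. For
spiking neurons with recurrent inhibition, however, irregularity and chaos
come apart. \citet{Jin02} found convergence to periodic spike sequences under
global inhibition without delay, and \citet{ZLPT06} measured negative
Lyapunov exponents on long irregular transients. Later simulations showed
that irregular trajectories of this kind are surrounded by narrow tubes of
states that they attract \citep{MW11}.

For networks with delays and complex connectivity, \citet{TW08} proved the
stability of synchronous firing. Arbitrary spike sequences were treated by
\citet{JMT08,JMT09}. Their main theorem says that generic trajectories of
strongly connected inhibitory networks are asymptotically stable and converge
to stable periodic orbits. The proof, outlined in the first paper and
detailed in the second, has four steps. Each reception of a spike is shown to
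average two perturbations. An induction along paths of the network turns this
into exponential decay. A Poisson model for the margins between events
controls changes in the order of events. Finally, a count of event sequences,
combined with a second probability estimate, gives periodicity.

In this article we prove the theorem more simply, for the same networks and
under the same standing assumptions, namely that all neurons keep firing and
that no two events coincide. Like the original, the statements on stability
and periodicity need a hypothesis on the margins. Ours is weaker than the
Poisson model and involves no independence. The proof occupies
Section~\ref{sec:results} and uses no result from the papers cited. The
Appendix, which the proof does not need, verifies the hypothesis for leaky
integrate-and-fire neurons with almost any coupling strengths and delays.

Several ideas are inherited. The averaging rule, and the plan of following
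the influence of one neuron through the network, are due to
\citet{JMT08,JMT09}. Margins go back to \citet{Jin02}. Our state variable is
the event queue familiar from event-driven simulation. Our rescaling is a
compact form of a standard estimate for distributed averaging, in which a
lower bound spreads through a graph and loses a fixed factor per step
\citep[see][]{BHOT05}. That a recurrent stable state forces a limit cycle is
a known principle for piecewise contractions; \citet{CG13} prove such a
result and apply it to networks without delay.

\section{Network model}\label{sec:model}

The potentials of $N\ge2$ neurons obey
\begin{equation}
\frac{dV_i}{dt}=f_i(V_i)+\sum_{j,k}\eps_{ij}\,
\delta\bigl(t-t^{\mathrm s}_{jk}-\tau_{ij}\bigr),
\qquad \eps_{ij}\le0,\quad \tau_{ij}>0 .
\end{equation}
Neuron $j$ fires at the times $t^{\mathrm s}_{jk}$ at which $V_j$ reaches the
threshold $V_{\Theta,j}>0$, and is then reset to $0$. Each $f_i$ is smooth,
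with $f_i>0$ and $f_i'<0$ on $(-\infty,V_{\Theta,i}]$. There is a connection
$j\to i$ if $\eps_{ij}<0$. A firing sends one spike for each distinct delay
of the outgoing connections, and this spike reaches all targets with that
delay at once. Firings and arrivals are called \emph{events}. Their times are
$t_1,t_2,\dots$, and $t_0$ is the initial time.

Without input, neuron $i$ needs the time
\begin{equation}
g_i(V)=\int_V^{V_{\Theta,i}}\frac{dv}{f_i(v)}
\end{equation}
to get from $V$ to threshold; its free period is $T_i^{\free}=g_i(0)$. We
describe the state after $n$ events by the \emph{schedule} $x^{(n)}$. This is
the list of the prospective firing times $x_i=t_n+g_i(V_i(t_n))$, followed by
the arrival times of the spikes in transit. It is constant between events.
The next event executes its smallest entry, in one of two ways.
\begin{enumerate}
\item \textbf{Firing.} If this entry is $x_j$, the arrival times
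$x_j+\tau_{ij}$ of the new spikes are appended in a fixed order, and $x_j$
increases by $T_j^{\free}$.
\item \textbf{Arrival.} If it is the arrival time $x_r$ of a spike from $j$,
it is removed. Each target $i$, with potential $V$ just before the arrival,
is postponed:
\begin{equation}\label{eq:arrival}
x_i=x_r+g_i(V)\quad\longmapsto\quad x_r+g_i(V+\eps_{ij}).
\end{equation}
\end{enumerate}
The \emph{type} of a schedule is the list of the senders and delays of its
spikes. Two trajectories have the \emph{same order of events} if their
initial schedules have the same type and every event executes the same
position in both. The \emph{margin} $\mu^{(n)}$ is the gap between the two
smallest entries of $x^{(n)}$.

As in \citet{JMT09}, we study trajectories that are \emph{non-degenerate},
meaning that all margins are positive, and \emph{active}, meaning that for
some $T$ each neuron fires in every time interval of length $T$. Successive
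firings of $j$ are at least $T_j^{\free}$ apart, so the number of events in
an interval of length $\max_{i,j}\{T,\tau_{ij}\}$ has a finite bound $M$.
Hence, at every stage,
\begin{equation}\label{eq:M}
\text{each neuron fires, and each spike in transit arrives, within $M$
events.}
\end{equation}
Potentials rise between inputs, so \eqref{eq:M} gives
\begin{equation}\label{eq:V}
V_i(t)\ge\min\{0,V_i(t_0)\}-M\max_j|\eps_{ij}| .
\end{equation}
Property \eqref{eq:M} depends only on the order of events. A second
trajectory therefore also obeys \eqref{eq:V}, with its own initial
potentials, for as long as it keeps this order. Choose compact intervals
$J_i\subset(-\infty,V_{\Theta,i}]$ containing the potentials of the
trajectories to be compared. As $f_i$ is positive and strictly decreasing,
there are constants with
\begin{equation}\label{eq:c}
0<\cmn\le\frac{f_i(V)}{f_i(V+\eps_{ij})}\le\cmx<1
\qquad\text{for all connections $j\to i$ and all $V\in J_i$.}
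\end{equation}

Finally, we call a trajectory \emph{generic} if
\begin{equation}\label{eq:generic}
\rho^{(n)}:=\inf_{k\ge0}\,(k+1)^2\mu^{(n+k)}
\quad\text{does not tend to $0$ as $n\to\infty$.}
\end{equation}
No uniform lower bound on the margins is assumed.

\section{Results}\label{sec:results}

For two trajectories $x$ and $\tilde x$, the entries of
$\Delta^{(n)}=\tilde x^{(n)}-x^{(n)}$ are called \emph{shifts}. They coincide
with the phase shifts and spike shifts of \citet{JMT09}. We write
$\Dmx^{(n)}$ and $\Dmn^{(n)}$ for the largest and smallest shift, and
$R^{(n)}=\Dmx^{(n)}-\Dmn^{(n)}$ for their \emph{spread}.

\medskip\noindent\textbf{Theorem.} {\itshape
Let $x$ be an active, non-degenerate trajectory of a network as in
Section~\ref{sec:model}.
\begin{itemize}
\item[(a)] If $\tilde x$ has the same order of events, then $\Dmx^{(n)}$
never increases and $\Dmn^{(n)}$ never decreases.
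\end{itemize}
Suppose further that the network is strongly connected, so that each neuron
reaches every other along at most $D\le N-1$ connections.
\begin{itemize}
\item[(b)] If $\tilde x$ has the same order of events, then
\begin{equation}\label{eq:decay}
R^{(n)}\le q_nR^{(0)},\qquad q_n=(1-c^*)^{\lfloor n/K\rfloor},
\end{equation}
with $K=(2D+1)M$ and $c^*=(1-\cmx)^D\cmn^K$. All shifts converge to one
constant, with error at most $q_nR^{(0)}$.
\item[(c)] If $x$ is generic, it is asymptotically stable: every sufficiently
small perturbation of the initial potentials and arrival times keeps the
order of events forever, so that (a) and (b) apply to it.
\item[(d)] If $x$ is periodic, it is generic. If $x$ is drawn from an
ensemble of active, non-degenerate trajectories such that, for some $\nu$,
\begin{equation}\label{eq:P}
P\bigl(\mu^{(n)}\le\mu\bigr)\le\nu\mu\qquad\text{for all $n$ and all $\mu>0$,}
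\end{equation}
then $x$ is generic with probability one.
\item[(e)] If $x$ is generic, its order of events is eventually periodic, and
$x$ converges exponentially to a non-degenerate, asymptotically stable
periodic orbit.
\end{itemize}}

The Poisson model of \citet{JMT09} takes the margins to be independent with
$P(\mu^{(n)}\le\mu)=1-e^{-\nu\mu}$, which implies \eqref{eq:P}. Their
estimate is \eqref{eq:decay} with $K=2NM$ and
$c^*=(1-\cmx)^{N-1}\cmn^{2NM-1}$. It follows from (b), because
$(2D+1)M\le2NM-1$.

\subsection{Lyapunov stability}

We first show that events only copy or average shifts. A firing changes no
existing shift, and the new spikes receive the shift of their sender. At an
arrival, let $V$ and $\tilde V$ be the potentials of a target $i$ in the two
trajectories. By Cauchy's mean value theorem,
\[
g_i(\tilde V+\eps_{ij})-g_i(V+\eps_{ij})
=c\,\bigl[g_i(\tilde V)-g_i(V)\bigr],
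\qquad c=\frac{f_i(\xi)}{f_i(\xi+\eps_{ij})},
\]
for some $\xi\in J_i$. By \eqref{eq:arrival}, the left-hand side is
$\Delta_i^{(n+1)}-\Delta_r^{(n)}$ and the bracket is
$\Delta_i^{(n)}-\Delta_r^{(n)}$. Thus
\begin{equation}\label{eq:avg}
\Delta_i^{(n+1)}=c\,\Delta_i^{(n)}+(1-c)\,\Delta_r^{(n)},
\qquad \cmn\le c\le\cmx .
\end{equation}
This proves (a).

\subsection{Asymptotic stability}\label{sec:asym}

The idea is to rescale the shifts so that averaging becomes accumulation. Put
\[
u^{(n)}=\cmn^{-n}\bigl(\Delta^{(n)}-\Dmn^{(0)}\bigr).
\]
By (a) all entries of $u$ are nonnegative, and \eqref{eq:avg} gives
\begin{equation}\label{eq:acc}
u_i^{(n+1)}\ge u_i^{(n)}+(1-\cmx)\,u_r^{(n)} .
\end{equation}
Entries whose shift is unchanged are multiplied by $1/\cmn>1$. So \emph{no
entry of $u$ ever decreases}, and a lower bound, once obtained, survives all
later events.

If $j\to i$, then by \eqref{eq:M} neuron $j$ fires and its spike reaches $i$
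within $2M$ events. Hence $u_i^{(n+2M)}\ge(1-\cmx)u_j^{(n)}$. From event
$2DM$ on, every neuron therefore has $u_i\ge(1-\cmx)^Du_1^{(0)}$. The spikes
in transit after event $K=2DM+M$ were sent after event $2DM$, so they obey
the same bound. Undoing the rescaling, and then exchanging the roles of $x$
and $\tilde x$, we get
\[
\Dmn^{(K)}-\Dmn^{(0)}\ge c^*\bigl(\Delta_1^{(0)}-\Dmn^{(0)}\bigr),
\qquad
\Dmx^{(0)}-\Dmx^{(K)}\ge c^*\bigl(\Dmx^{(0)}-\Delta_1^{(0)}\bigr).
\]
The sum of these inequalities is $R^{(K)}\le(1-c^*)R^{(0)}$. Repeating this
every $K$ events and using (a) in between gives \eqref{eq:decay}. The nested
intervals $[\Dmn^{(n)},\Dmx^{(n)}]$ thus shrink to a point, which proves (b).
Since $\tilde t_{n+1}-t_{n+1}$ is one of the shifts, the two spike sequences
agree asymptotically up to a translation in time.

\subsection{Margins}

We now show that the order of events is preserved. Choose the $J_i$, by
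\eqref{eq:V}, large enough for all perturbations that change the initial
potentials by at most $1$. Put $A=\sup_k(k+1)^2q_k<\infty$.

\medskip\noindent\textbf{Preservation of the order.} Let $\tilde x$ start
from a schedule of the same type as $x^{(n)}$, and let its potentials lie in
the $J_i$ for as long as it follows the events of $x$ after event $n$. Let
$R$ be the spread of $\tilde x^{(0)}-x^{(n)}$. We claim:
\begin{equation}\label{eq:tube}
\text{if $R<\rho^{(n)}/A$, then $\tilde x$ follows these events forever.}
\end{equation}
Suppose it has followed $k$ of them. The proof of \eqref{eq:decay} up to that
point uses only these $k$ events, so the spread is now at most
\[
q_kR<\rho^{(n)}/(k+1)^2\le\mu^{(n+k)} .
\]
Shifts whose spread is below the margin cannot change which entry is
smallest. The next event is therefore the same, and \eqref{eq:tube} follows by
induction.

If $x$ is generic, some $\rho^{(n)}$ is positive. So is $\rho^{(0)}$, because
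the first $n$ margins are positive. Now \eqref{eq:tube} with $n=0$ proves (c).

\medskip\noindent\textbf{Periodic and irregular sequences.} The margins of a
non-degenerate periodic orbit take finitely many positive values, so the
orbit is generic. Under \eqref{eq:P}, for every $n$ and $\eta>0$,
\[
P\bigl(\rho^{(n)}<\eta\bigr)\le\sum_{k\ge0}\frac{\nu\eta}{(k+1)^2}
\le2\nu\eta .
\]
By Fatou's lemma, the probability that $\rho^{(n)}<\eta$ for all large $n$ is
also at most $2\nu\eta$. Letting $\eta\to0$ gives $P(\rho^{(n)}\to0)=0$,
which proves (d). In particular, by (c), the probability that a perturbation
ever changes the order tends to zero with its size.

\subsection{Convergence to periodic orbits}

To prove (e), we compare a generic trajectory with its own future. Fix
$\eta>0$ such that $\rho^{(n)}\ge\eta$ for infinitely many $n$, and call
these $n$ \emph{good}. By \eqref{eq:M} a schedule has at most $M$ entries, so
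there are finitely many types, and the entries of $x^{(n)}-t_n$ are bounded.
Hence there are good indices $n_0<n_0+L$ whose schedules have the same type
and whose difference has spread less than $\eta/A$. By \eqref{eq:tube}, the
events after $n_0+L$ repeat those after $n_0$. The order of events is thus
periodic from $n_0$ on.

Applied to these two parts of $x$, statement (b) gives a constant $\Pi$ with
$x^{(n+L)}-x^{(n)}=\Pi+O(q_n)$ in every entry. Summing the errors shows that,
for $n\ge n_0$,
\[
z^{(n)}=\lim_{k\to\infty}\bigl(x^{(n+kL)}-k\Pi\bigr)
\quad\text{exists,}\qquad
z^{(n+L)}=z^{(n)}+\Pi,\qquad x^{(n)}-z^{(n)}=O(q_n).
\]
Each good index starts a run of $L$ margins of size at least $\eta/L^2$, so
all margins of $z$ are at least $\eta/L^2$. Executing a given position is a
continuous operation that commutes with translations in time. Therefore $z$
is itself a trajectory, with the same order of events. It is active,
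non-degenerate and periodic, hence asymptotically stable by (d) and (c). This
completes the proof of the theorem.

\section{Discussion}

The proof is shorter than that of \citet{JMT09} in three places. First, the
schedule treats neurons and spikes alike and is constant between events.
Phases, transfer functions and separate temporal offsets are not needed, and
the averaging rule is one application of the mean value theorem.

Second, and most importantly, the original argument must track how each bound
is eroded by unrelated inputs. It does so in an induction over the sending
and receiving times along a path, followed by further estimates for the
inputs and spikes that arrive afterwards. By \eqref{eq:acc} unrelated inputs
can only help, and these estimates disappear. Nor is a general consensus
theorem needed in their place.

Third, the single statement \eqref{eq:tube} gives both stability and
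periodicity. It replaces the infinite product of probabilities and the count
of event sequences, and probability enters only through one union bound.
Dropping independence also matters for consistency: the margins of a
trajectory that approaches a periodic orbit cannot literally be independent
exponential variables, whereas they can satisfy \eqref{eq:P}.

We have not treated excitation or synaptic currents of finite duration, which
lie outside the theorem. For general $f_i$, genericity remains a hypothesis
on the trajectory, as in the original work. It would be interesting to derive
it from the dynamics beyond the case treated below.

\section*{Appendix}

This supplement is not used above. It shows that for leaky integrate-and-fire
neurons, $f_i(V)=I_i-\gamma_iV$ with $\gamma_i>0$ and
$I_i>\gamma_iV_{\Theta,i}$, typical networks need no statistical hypothesis.

\medskip\noindent\textbf{Proposition.} {\itshape Fix such neurons and a
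strongly connected graph. For Lebesgue-almost all $\eps_{ij}<0$ and
$\tau_{ij}>0$ on its connections, every active, non-degenerate trajectory has
$\inf_n\mu^{(n)}>0$ and is therefore generic.}

\medskip
We move the discontinuities of the dynamics while keeping its branches fixed,
as \citet{NPR14} and \citet{GP24} do for piecewise contractions. The general
criterion of \citet{GP24} assumes subexponential growth of the number of
itineraries. Step~3 below avoids such an assumption.

\medskip\noindent\textbf{1. Parameters that only select the next event.}
Discarding a null set, we take the delays to be distinct. Each entry of a
schedule then has a \emph{label} $\alpha$, which is a neuron $i$ or a
connection $ij$. Rule \eqref{eq:arrival} adds
$\kappa_{ij}e^{\gamma_ix_r}$ to $e^{\gamma_ix_i}$, where
$\kappa_{ij}=\gamma_i|\eps_{ij}|/(I_i-\gamma_iV_{\Theta,i})$. We parametrize
the network by weights $w_{ij}>0$ and offsets $a=(a_\alpha)$ with
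$a_{ij}>a_j$:
\[
\tau_{ij}=a_{ij}-a_j,\qquad \kappa_{ij}=w_{ij}\,e^{\gamma_i(a_i-a_{ij})}.
\]
Subtract from each entry the offset of its label, and call the result $y$. A
firing appends copies of $y_j$ and adds $T_j^{\free}$ to $y_j$. An arrival
acts by
\begin{equation}\label{eq:y}
y_i\mapsto\gamma_i^{-1}\ln\bigl(e^{\gamma_iy_i}+w_{ij}e^{\gamma_iy_r}\bigr).
\end{equation}
Neither rule involves $a$.

For fixed $(a_i)$, the map $(w_{ij},a_{ij})\mapsto(\eps_{ij},\tau_{ij})$ is a
diffeomorphism onto the parameter space. The exceptional parameters form a
Lebesgue measurable set, being the projection of a Borel set of parameters
and initial schedules. By Fubini's theorem it suffices to fix $w$ and to
treat almost every $a$ in a bounded open set $\Omega$ of admissible offsets.
Taking a countable union, we may also fix an integer $M$ and consider only
non-degenerate trajectories that satisfy \eqref{eq:M} and whose schedules all
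have spread at most $M$. This class is closed under dropping initial events.

\medskip\noindent\textbf{2. Critical words.} Record each event by a letter,
consisting of the type of the schedule and the position executed. The number
$Q$ of letters is finite. Take two trajectories with the same first $m$
letters, possibly for different $a\in\Omega$. The two partial derivatives of
\eqref{eq:y} sum to one, and they are bounded away from zero because
$y_i-y_r$ is bounded. So $\tilde y-y$ obeys a rule of the form
\eqref{eq:avg}. By Section~\ref{sec:asym}, its spread after $m$ events is at
most $C\lambda^m$, with $C>0$ and $0<\lambda<1$ independent of the
trajectories and offsets.

For each word of length $m$ that occurs for some offset in $\Omega$, fix one
list $y^{(m)}$ reached with it. Call the word \emph{critical for $a$} if,
after the offsets $a$ are added to this list, two entries with different
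labels are within $2C\lambda^m$ of each other. This confines $a$ to at most
$M^2$ slabs, of total measure $O(\lambda^m)$ in $\Omega$.

Suppose a trajectory with offsets $a$ begins with a word of length $m\ge M$
that is not critical for $a$. Then entries of $x^{(m)}$ with different labels
are more than $C\lambda^m$ apart, in an order fixed by the word and $a$.
Entries with equal labels are spikes on one connection, sent during these $m$
events. They arrive in the order of sending, at least one free period apart.
So the next letter is determined, and
\begin{equation}\label{eq:low}
\mu^{(m)}\ge\min\bigl\{C\lambda^m,\ \min_jT_j^{\free}\bigr\}.
\end{equation}

\medskip\noindent\textbf{3. Counting.} For given $a$, let $p_m$ be the number
of words of length $m$ that occur; if none does, there is nothing to prove.
Let $s_m$ be the number of these words that are critical for $a$, and put
$\sigma=\limsup s_m^{1/m}\le Q$. Step~2 gives $p_{m+1}\le p_m+Qs_m$ for
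$m\ge M$, whence
\begin{equation}\label{eq:growth}
\limsup_{m\to\infty}p_m^{1/m}\le\max\{1,\sigma\}.
\end{equation}

Now let $W$ be any nonempty set of words of a common length $\ell$.
Concatenations of words from $W$ have at most $|W|^{m/\ell+1}$ prefixes of
length $m$. If $s_m^W(a)$ of these are critical for $a$, then
$\int_\Omega s_m^W\,da=O(\lambda^m|W|^{m/\ell})$. Markov's inequality and the
Borel--Cantelli lemma give, for almost every $a$,
\[
\limsup_{m\to\infty}s_m^W(a)^{1/m}\le\lambda\,|W|^{1/\ell}.
\]
There are only countably many $W$, so for almost every $a$ this holds for all
$W$ at once. For such $a$ we may take $W$ to be the set of words of length
$\ell$ that occur for $a$ itself. Then $s_m\le s_m^W(a)$, and so
$\sigma\le\lambda p_\ell^{1/\ell}$ for every $\ell$. With \eqref{eq:growth}
this yields
\[
\sigma\le\lambda\max\{1,\sigma\},
\]
which forces $\sigma<1$. As $s_m$ is an integer, $s_m=0$ for some $m\ge M$.
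Applying \eqref{eq:low} after dropping the first $n-m$ events bounds
$\mu^{(n)}$ from below uniformly in $n\ge m$. The first $m$ margins are
positive, and the proposition follows.

\begin{thebibliography}{99}

\bibitem[Blondel et~al.(2005)]{BHOT05}
V.~D. Blondel, J.~M. Hendrickx, A.~Olshevsky and J.~N. Tsitsiklis (2005).
Convergence in multiagent coordination, consensus, and flocking.
\emph{Proc. 44th IEEE Conference on Decision and Control}.

\bibitem[Brunel(2000)]{Bru00}
N.~Brunel (2000). Dynamics of sparsely connected networks of excitatory and
inhibitory spiking neurons. \emph{J. Comput. Neurosci.} 8, 183.

\bibitem[Catsigeras and Guiraud(2013)]{CG13}
E.~Catsigeras and P.~Guiraud (2013). Integrate and fire neural networks,
piecewise contractive maps and limit cycles. \emph{J. Math. Biol.} 67, 609.
arXiv:1011.1525.

\bibitem[Gaiv\~ao and Pires(2024)]{GP24}
J.~P. Gaiv\~ao and B.~Pires (2024). Multi-dimensional piecewise contractions
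are asymptotically periodic. arXiv:2405.08444.

\bibitem[Jahnke et~al.(2008)]{JMT08}
S.~Jahnke, R.-M. Memmesheimer and M.~Timme (2008). Stable irregular dynamics
in complex neural networks. \emph{Phys. Rev. Lett.} 100, 048102.
arXiv:0705.3214.

\bibitem[Jahnke et~al.(2009)]{JMT09}
S.~Jahnke, R.-M. Memmesheimer and M.~Timme (2009). How chaotic is the
balanced state? \emph{Front. Comput. Neurosci.} 3, 13. arXiv:1308.3363.

\bibitem[Jin(2002)]{Jin02}
D.~Z. Jin (2002). Fast convergence of spike sequences to periodic patterns in
recurrent networks. \emph{Phys. Rev. Lett.} 89, 208102.

\bibitem[Monteforte and Wolf(2011)]{MW11}
M.~Monteforte and F.~Wolf (2011). Reservoirs of stability: flux tubes in the
dynamics of cortical circuits. arXiv:1102.5428.

\bibitem[Nogueira et~al.(2014)]{NPR14}
A.~Nogueira, B.~Pires and R.~A. Rosales (2014). Piecewise contractions
defined by iterated function systems. arXiv:1408.1663.

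\bibitem[Timme and Wolf(2008)]{TW08}
M.~Timme and F.~Wolf (2008). The simplest problem in the collective dynamics
of neural networks: is synchrony stable? \emph{Nonlinearity} 21, 1579.
arXiv:0810.4472.

\bibitem[van Vreeswijk and Sompolinsky(1996)]{VS96}
C.~van Vreeswijk and H.~Sompolinsky (1996). Chaos in neuronal networks with
balanced excitatory and inhibitory activity. \emph{Science} 274, 1724.

\bibitem[Zillmer et~al.(2006)]{ZLPT06}
R.~Zillmer, R.~Livi, A.~Politi and A.~Torcini (2006). Desynchronization in
diluted neural networks. \emph{Phys. Rev. E} 74, 036203.

\end{thebibliography}

\end{document}
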